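# A Short Proof of the Homomorphic Policy Gradient Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

An MDP homomorphism replaces a control problem by a smaller one with the same values. The homomorphic policy gradient theorem of Rezaei-Shoshtari, Zhao, Panangaden, Meger and Precup states that the gradient of the return can also be computed in the smaller problem. In this paper, we prove the theorem by subtracting two Bellman equations and applying dominated convergence once. We never differentiate a value function in the policy parameter, perturb the state distribution, or invert the action map, and we invoke no earlier policy gradient theorem. The result covers the original setting and extends to non-injective action maps. We also make explicit a uniform bound on which the original proof relies, and show that the formula can fail without it.

## 1 Introduction

State-action abstraction lets an agent ignore distinctions that affect neither rewards nor dynamics. MDP homomorphisms [3] formalize this idea, and Rezaei-Shoshtari et al. [1] extended them to continuous spaces. Their main result, the *homomorphic policy gradient* (HPG) theorem [1, Theorem 5], expresses the gradient of the actual return through the abstract critic, policy and state distribution. We revisit its proof by way of three questions.

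**Does the value function have to be differentiated?** The proof in [1], retained in the journal version [2], has three stages. It establishes value equivalence, then matches the two policy gradients using the inverse function theorem. Finally, following Silver et al. [4], it differentiates the Bellman equation and unrolls the resulting recursion. We work with the *difference* of two value functions, and need only a one-line bound on its size.

**Does the state distribution have to be perturbed?** The shortest alternative we know is to combine value equivalence with the performance difference lemma [5]. That lemma integrates against the state distribution of the perturbed policy, whose dependence on the parameter must then be controlled. Our argument uses only the distribution of the current policy.

**Which assumptions matter?** The action map needs no smoothness or invertibility. On the other hand, the proof in [1, Appendix C.5] uses a bound on the gradient of the value function that is attributed to, but absent from, its list of regularity conditions. We assume a consequence of this bound, which is automatic on compact state spaces, and prove that it cannot simply be dropped.

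Our contributions are:

1. A short, self-contained proof of the HPG theorem, valid for every homomorphism and every measurable lift.
2. A verification that its hypotheses hold in the settings of [1] and [4].
3. An example showing that a bound uniform in the parameter is needed.

The algebraic identities we use have close precedents, which are credited in Section 5.

## 2 Background

### 2.1 Markov Decision Processes

An MDP $\mathcal M=(\mathcal S,\Sigma,\mathcal A,\tau,R,\gamma)$ has transition kernel $\tau_a(\cdot|s)$, bounded reward $R(s,a)$ and discount $0\le\gamma<1$. Its initial distribution is $p_1$. All kernels, rewards and policies are measurable.

For a Markov kernel $P$, we write $(Pv)(s)=\int v(s')P(ds'|s)$. We denote the supremum norm of a function by $\|v\|_\infty$ and the total variation norm of a signed measure by $\|\mu\|$. Thus $\|Pv\|_\infty\le\|v\|_\infty$ and $|\int v\,d\mu|\le\|\mu\|\,\|v\|_\infty$.

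### 2.2 Continuous MDP Homomorphisms

**Definition 1 (Continuous MDP Homomorphism [1]).** Let $\mathcal M$ and $\overline{\mathcal M}$ have the same discount. A homomorphism from $\mathcal M$ to $\overline{\mathcal M}$ consists of measurable surjections $f:\mathcal S\to\overline{\mathcal S}$ and $g_s:\mathcal A\to\overline{\mathcal A}$ such that, for all $s$, $a$ and measurable $B\subseteq\overline{\mathcal S}$,

$$
\overline R(f(s),g_s(a))=R(s,a),\qquad \overline\tau_{g_s(a)}(B|f(s))=\tau_a(f^{-1}(B)|s). \tag{1}
$$

The abstract initial distribution is $\overline p_1=p_1\circ f^{-1}$. Let $\overline\pi_\theta:\overline{\mathcal S}\to\overline{\mathcal A}$ be deterministic policies indexed by an open subset of $\mathbb R^d$. A *lift* of $\overline\pi_\theta$ is any policy $\pi^\uparrow_\theta:\mathcal S\to\mathcal A$ with

$$
g_s(\pi^\uparrow_\theta(s))=\overline\pi_\theta(f(s)). \tag{2}
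$$

The performance measure is the return of the lift in the actual MDP:

$$
J(\theta)=\mathbb E\sum_{t\ge0}\gamma^tR(s_t,\pi^\uparrow_\theta(s_t)),\qquad s_0\sim p_1 .
$$

We take $\overline{\mathcal A}\subseteq\mathbb R^m$, with derivatives understood relative to $\overline{\mathcal A}$. If $\overline{\mathcal A}$ is a manifold, derivatives in the action are read in a chart.

### 2.3 Abstract Values and State Distributions

Put $r_\theta(\bar s)=\overline R(\bar s,\overline\pi_\theta(\bar s))$ and $P_\theta(\cdot|\bar s)=\overline\tau_{\overline\pi_\theta(\bar s)}(\cdot|\bar s)$. The abstract value function, discounted state distribution and critic are

$$
V_\theta=\sum_{t\ge0}\gamma^tP_\theta^tr_\theta,\qquad
\rho^{\overline\pi_\theta}=\sum_{t\ge0}\gamma^t\,\overline p_1P_\theta^t,\qquad
Q^{\overline\pi_\theta}(\bar s,\bar a)=\overline R(\bar s,\bar a)+\gamma\int V_\theta(\bar s')\,\overline\tau_{\bar a}(d\bar s'|\bar s).
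$$

The function $V_\theta$ is bounded, and $\rho^{\overline\pi_\theta}$ has mass $1/(1-\gamma)$. Separating the term $t=0$ in each series gives

$$
V_\theta=r_\theta+\gamma P_\theta V_\theta, \tag{3}
$$

$$
\int v\,d\overline p_1=\int(v-\gamma P_\theta v)\,d\rho^{\overline\pi_\theta}\quad\text{for all bounded measurable }v. \tag{4}
$$

## 3 Homomorphic Policy Gradient

Fix a parameter $\theta_0$, and abbreviate $Q=Q^{\overline\pi_{\theta_0}}$ and $\rho=\rho^{\overline\pi_{\theta_0}}$. The advantage of $\overline\pi_\theta$ under this fixed critic is

$$
A_\theta(\bar s)=Q(\bar s,\overline\pi_\theta(\bar s))-Q(\bar s,\overline\pi_{\theta_0}(\bar s)).
$$

We use three conditions, all on the abstract MDP.

- **(C1) Continuity.** For each $\bar s$, $\|P_\theta(\cdot|\bar s)-P_{\theta_0}(\cdot|\bar s)\|\to0$ as $\theta\to\theta_0$.
- **(C2) Existence of the integrand.** For each $\bar s$, the map $\theta\mapsto\overline\pi_\theta(\bar s)$ is differentiable at $\theta_0$, and $Q(\bar s,\cdot)$ is differentiable at $\overline\pi_{\theta_0}(\bar s)$.
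- **(C3) Uniform bound.** There is a constant $K$ with $\|A_\theta\|_\infty\le K|\theta-\theta_0|$ for all $\theta$ near $\theta_0$.

**Theorem 1 (Homomorphic Policy Gradient).** *Consider a continuous MDP homomorphism from $\mathcal M$ to $\overline{\mathcal M}$, abstract policies $\overline\pi_\theta$ satisfying (C1)–(C3), and any lifts $\pi_\theta^\uparrow$. Then the actual return $J$ is differentiable at $\theta_0$, and*

$$
\nabla_\theta J(\theta_0)=\int_{\overline{\mathcal S}}\nabla_{\bar a}Q(\bar s,\bar a)\Big|_{\bar a=\overline\pi_{\theta_0}(\bar s)}\,\nabla_\theta\overline\pi_\theta(\bar s)\Big|_{\theta=\theta_0}\,\rho(d\bar s). \tag{5}
$$

Appendix C.1 contains the proof. With $D_\theta=V_\theta-V_{\theta_0}$, it compares the two identities

$$
J(\theta)-J(\theta_0)=\int(D_\theta-\gamma P_{\theta_0}D_\theta)\,d\rho,\qquad A_\theta=D_\theta-\gamma P_\theta D_\theta .
$$

The second forces $\|D_\theta\|_\infty=O(|\theta-\theta_0|)$. Continuity of the kernel then suffices to replace the integrand of the first by $A_\theta$, to first order.

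When $\rho$ has a density, (5) is the formula of [1]. The action map enters only through (1) and (2). It may therefore merge actions or reduce their dimension, and the lift need not be continuous in $\theta$.

## 4 Scope of the Conditions

We now relate (C1)–(C3) to the conditions listed in [1], which Appendix B recalls as (R0)–(R3).

**Theorem 2 (Recovery of the Original Setting).** *Conditions (R0)–(R2) imply (C1) and (C2). They also imply (C3) in each of the following cases:*

*(a) $\nabla_\theta V_\theta(\bar s)$ exists and is bounded over all $\bar s$ and all $\theta$ near $\theta_0$;*

*(b) $\overline{\mathcal S}$ is a compact subset of a Euclidean space, with densities taken with respect to Lebesgue measure.*

This is verified in Appendix C.2. Case (a) is the bound invoked in [1] to justify Fubini's theorem, and case (b) is the setting of [4]. Most of the verification concerns the existence of $\nabla_{\bar a}Q$, which the statement in [1] presupposes.

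The next result shows that the bound in (a) is an actual hypothesis of the original theorem, and that it must be read as locally uniform in $\theta$.

**Theorem 3 (Failure Without a Uniform Bound).** *There is an MDP, with the identity homomorphism and a family of policies, such that (R0)–(R3) hold and $\nabla_\theta V_\theta$ is bounded for each fixed $\theta$, but the two sides of (5) at $\theta_0=0$ equal $1/4$ and $0$.*

The example, in Appendix C.3, combines an unbounded policy derivative with a heavy-tailed initial distribution.

## 5 Related Work

**MDP Homomorphisms.** Ravindran and Barto [3] proved that finite homomorphisms preserve optimal values. The continuous theory and formula (5) are due to Rezaei-Shoshtari et al. [1]. Panangaden et al. [2] also treat stochastic policies with surjective action maps. Step 1 of our proof rederives the value equivalence of [1] in operator form, by the classical lumping argument for Markov chains [6].

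**Performance Differences.** Obtaining a gradient as the limit of a performance difference is an established idea, associated with Kakade and Langford [5] and with Cao's sensitivity analysis [7]. In our notation, the usual starting point is $J(\theta)-J(\theta_0)=\int A_\theta\,d\rho^{\overline\pi_\theta}$, where both the integrand and the measure vary. Bhandari and Russo [8, Lemma 6] obtain a policy gradient theorem under differentiability hypotheses placed directly on an occupancy-weighted objective. Cheng et al. [9] use a performance difference argument for deterministic policies in continuous time. Chen et al. [10, Theorem 1] do so in discrete time, bounding both a second-order Taylor remainder and the shift of the state distribution. Our proof needs neither of those estimates, and assumes no differentiability of an integrated objective.

**Surrogate Objectives.** The closest algebraic precedent is due to Tomczak et al. [11, Lemma 5]. For stochastic policies, they write the performance difference as a surrogate under the current state distribution, plus a product of a policy difference and a critic difference. Equations (6) and (7) below together give the analogous decomposition for kernels, and we do not claim it as new. Our point is that (7) also bounds the value difference. This makes the product negligible under pointwise continuity alone, and yields the whole HPG theorem in one limit.

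## 6 Conclusion

We derived the HPG theorem from the Bellman equation, a contraction inequality and dominated convergence against a fixed measure. The argument removes the differential-geometric assumptions on the action map, and proves that the return is differentiable along the way. It also isolates the uniform bound on which the theorem depends when the state space is not compact.

## References

[1] S. Rezaei-Shoshtari, R. Zhao, P. Panangaden, D. Meger and D. Precup. Continuous MDP homomorphisms and homomorphic policy gradient. *NeurIPS*, 2022. arXiv:2209.07364.

[2] P. Panangaden, S. Rezaei-Shoshtari, R. Zhao, D. Meger and D. Precup. Policy gradient methods in the presence of symmetries and state abstractions. *JMLR* 25, 2024. arXiv:2305.05666.

[3] B. Ravindran and A. G. Barto. Symmetries and model minimization in Markov decision processes. Technical report, University of Massachusetts, 2001.

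[4] D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra and M. Riedmiller. Deterministic policy gradient algorithms. *ICML*, 2014.

[5] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[6] J. G. Kemeny and J. L. Snell. *Finite Markov Chains*. Van Nostrand, 1960.

[7] X.-R. Cao. *Stochastic Learning and Optimization: A Sensitivity-Based Approach*. Springer, 2007.

[8] J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. arXiv:1906.01786, 2019.

[9] Z. Cheng, X. Guo and Y. Zhang. Deterministic policy gradient for reinforcement learning with continuous time and space. arXiv:2509.23711, 2025.

[10] Y. Chen, J. Wang, X. Shen, W. Li and W. Zhang. Action shaping: Policies absorb what they can express. arXiv:2609.32752, 2026.

[11] M. B. Tomczak, D. Kim, P. Vrancx and K.-E. Kim. Policy optimization through approximate importance sampling. arXiv:1910.03857, 2019.

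[12] H. Scheffé. A useful convergence theorem for probability distributions. *Annals of Mathematical Statistics* 18, 1947.

[13] N. Dunford and J. T. Schwartz. *Linear Operators, Part I*. Interscience, 1958.

## A Mathematical Tools

Theorem 1 uses only the chain rule and dominated convergence. Two further classical facts are used in Theorem 2.

**Scheffé's lemma [12].** If probability densities $q_n$ converge pointwise to a probability density $q$, then $\int|q_n-q|\to0$.

**Nikodym's boundedness theorem [13, Theorem IV.9.8].** If finite signed measures $\mu_i$ on a $\sigma$-algebra satisfy $\sup_i|\mu_i(B)|<\infty$ for every measurable $B$, then $\sup_i\|\mu_i\|<\infty$.

## B Assumptions and Conditions

The following conditions are imposed in [1, Definition 2, Section 5 and Appendix B]. The first three apply to both MDPs.

- **(R0)** For every state $s$ and measurable set $B$, the probability $\tau_a(B|s)$ is smooth in $a$.
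- **(R1)** The transition kernels and initial distributions have densities. These densities, the rewards, the policies, and the gradients $\nabla_a\tau_a(s'|s)$, $\nabla_aR(s,a)$ and $\nabla_\theta\pi_\theta(s)$ are jointly continuous.
- **(R2)** The densities and rewards are bounded, and $\nabla_a\tau_a(s'|s)$ and $\nabla_aR(s,a)$ have norm at most $L$.
- **(R3)** Each $g_s$ is a bijective local diffeomorphism, with continuous and uniformly bounded Jacobian.

Our proofs do not use (R3). The conventions of Section 2 agree with the proofs in [1], which use bounded rewards, the pushforward initial distribution and the series defining $\rho$. That series has finite mass only for $\gamma<1$, a restriction made explicit in [2].

## C Proofs

### C.1 Proof of Theorem 1: Homomorphic Policy Gradient

Write $D_\theta=V_\theta-V_{\theta_0}$ and $\delta=|\theta-\theta_0|$.

**Step 1: Pass to the abstract MDP.** Let $r^\uparrow_\theta$ and $P^\uparrow_\theta$ be the reward and kernel of $\pi^\uparrow_\theta$ in $\mathcal M$. By (1) and (2),

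$$
r_\theta^\uparrow=r_\theta\circ f,\qquad P_\theta^\uparrow(v\circ f)=(P_\theta v)\circ f .
$$

The second identity holds for indicator functions $v$, and hence for all bounded measurable $v$. Therefore $(P^\uparrow_\theta)^tr^\uparrow_\theta=(P_\theta^tr_\theta)\circ f$ for every $t$. Summing with weights $\gamma^t$ and integrating against $p_1$ gives $J(\theta)=\int V_\theta\,d\overline p_1$. Applying (4) at $\theta_0$ with $v=D_\theta$, we get

$$
J(\theta)-J(\theta_0)=\int(D_\theta-\gamma P_{\theta_0}D_\theta)\,d\rho. \tag{6}
$$

**Step 2: Subtract the Bellman equations.** By the definition of $Q$ and by (3),

$$
A_\theta=r_\theta+\gamma P_\theta V_{\theta_0}-V_{\theta_0}=D_\theta-\gamma P_\theta D_\theta. \tag{7}
$$

For $\theta$ near $\theta_0$, (C3) now gives $\|D_\theta\|_\infty\le K\delta+\gamma\|D_\theta\|_\infty$. Since $D_\theta$ is bounded,

$$
\|D_\theta\|_\infty\le\frac{K\delta}{1-\gamma}. \tag{8}
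$$

**Step 3: Take the limit.** Let $G(\bar s)$ be the integrand in (5). By (C2) and the chain rule, $G(\bar s)$ is the gradient of $\theta\mapsto A_\theta(\bar s)$ at $\theta_0$, where $A_{\theta_0}=0$. So $G$ is measurable, being a limit of difference quotients, and $|G|\le K$ by (C3). Combining (6) and (7),

$$
\frac{J(\theta)-J(\theta_0)-\left(\int G\,d\rho\right)\cdot(\theta-\theta_0)}{\delta}
=\int\left[\frac{A_\theta-G\cdot(\theta-\theta_0)}{\delta}+\gamma\,(P_\theta-P_{\theta_0})\frac{D_\theta}{\delta}\right]d\rho .
$$

The first term in brackets is bounded by $2K$ and tends to zero at every $\bar s$. By (8), the second has absolute value at most

$$
\frac{K}{1-\gamma}\,\big\|P_\theta(\cdot|\bar s)-P_{\theta_0}(\cdot|\bar s)\big\|,
$$

which is bounded by $2K/(1-\gamma)$ and tends to zero by (C1). As $\rho$ is finite, dominated convergence shows that the integral tends to zero along every sequence $\theta\to\theta_0$. Hence $J$ is differentiable at $\theta_0$ with gradient $\int G\,d\rho$. ∎

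### C.2 Proof of Theorem 2: Recovery of the Original Setting

**Condition (C1).** By (R1), the densities of $P_\theta(\cdot|\bar s)$ converge pointwise to that of $P_{\theta_0}(\cdot|\bar s)$. Scheffé's lemma gives (C1).

**Condition (C2).** The policy and reward are differentiable by (R1), so only the integral term of $Q$ needs attention. Fix $\bar s$, and put $a_0=\overline\pi_{\theta_0}(\bar s)$ and $m_a=\overline\tau_a(\cdot|\bar s)$. We may assume that $a_0$ is not an isolated point of $\overline{\mathcal A}$.

For each measurable $B$, the ratio $|m_a(B)-m_{a_0}(B)|/|a-a_0|$ is bounded over $a\ne a_0$. Near $a_0$ this follows from (R0), and elsewhere the numerator is at most $1$. Nikodym's theorem therefore gives a constant $C$ with $\|m_a-m_{a_0}\|\le C|a-a_0|$. Define

$$
F_v(a)=\int v\,d(m_a-m_{a_0}),\qquad N(F)=\limsup_{a\to a_0}\frac{|F(a)|}{|a-a_0|}.
$$

Then $N$ is a seminorm on the functions for which it is finite, and $N(F_v)\le C\|v\|_\infty$. Differentiability of $F_v$ at $a_0$ means that $N(F_v-\ell)=0$ for some linear form $\ell$ in $a-a_0$. By (R0), this holds for simple $v$.

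Since $V_{\theta_0}$ is a uniform limit of simple functions, $F_{V_{\theta_0}}$ lies in the $N$-closure of the linear forms. Modulo the null space of $N$, these forms make up a finite-dimensional subspace of a normed space, and such a subspace is closed. Thus $F_{V_{\theta_0}}$ is differentiable at $a_0$, which proves (C2).

**Condition (C3), case (a).** Let $M$ bound $|\nabla_\theta V_\theta(\bar s)|$ for $\theta$ in a ball around $\theta_0$. The mean value theorem gives $\|D_\theta\|_\infty\le M\delta$. Identity (7), which uses none of (C1)–(C3), then gives $\|A_\theta\|_\infty\le(1+\gamma)M\delta$.

**Condition (C3), case (b).** Let $U$ be a small closed ball around $\theta_0$. By (R1) and compactness, $\nabla_\theta\overline\pi_\theta(\bar s)$ has operator norm at most some $M$ on $U\times\overline{\mathcal S}$. By (R2) and the chain rule, both $r_\theta(\bar s)$ and the density $\overline\tau_{\overline\pi_\theta(\bar s)}(\bar s'|\bar s)$ are $LM$-Lipschitz in $\theta\in U$. Since $A_\theta=r_\theta-r_{\theta_0}+\gamma(P_\theta-P_{\theta_0})V_{\theta_0}$, we conclude that

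$$
\|A_\theta\|_\infty\le LM\big(1+\gamma\|V_{\theta_0}\|_\infty\operatorname{vol}(\overline{\mathcal S})\big)\,\delta .\qquad ∎
$$

### C.3 Proof of Theorem 3: Failure Without a Uniform Bound

Take $\mathcal S=\mathcal A=\mathbb R$, any $\gamma\in(0,1)$, and the identity homomorphism. Let every transition have the same continuous density, supported in $[-1,0]$. With $s_+=\max(s,0)$ and $\varphi(a)=a^3e^{-a^2}$, set

$$
R(s,a)=\varphi(a),\qquad \pi_\theta(s)=\theta s_+,\qquad p_1(s)=\frac1{2(1+|s|)^2}.
$$

The transitions do not depend on the action, and $\varphi$ and $\varphi'$ are bounded and continuous. The policy and its parameter derivative are continuous, so (R0)–(R3) hold.

After the first transition the state is nonpositive, so all later actions and rewards vanish. Hence $V_\theta(s)=\varphi(\theta s_+)$ and $Q^{\pi_\theta}(s,a)=\varphi(a)$. The derivative $\nabla_\theta V_\theta(s)=s_+\varphi'(\theta s_+)$ is zero for $\theta=0$. For $\theta\ne0$, it is bounded by $\sup_u|u\varphi'(u)|/|\theta|<\infty$.

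Because $\varphi'(0)=0$, the right side of (5) at $\theta_0=0$ is $0$. For $\theta>0$, the substitution $u=\theta s$ and monotone convergence give

$$
\frac{J(\theta)}{\theta}=\frac12\int_0^\infty\frac{u^3e^{-u^2}}{(\theta+u)^2}\,du\ \xrightarrow[\theta\downarrow0]{}\ \frac12\int_0^\infty ue^{-u^2}\,du=\frac14 .
$$

Since $J$ is odd, $J'(0)=1/4$. ∎
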